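# Hierarchy Width Is Tight on Factor Graphs Where Every Bounded-Arity Model Mixes Rapidly

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa, Zhang, Olukotun and Ré bounded the mixing time of Gibbs sampling by $\mathrm{poly}(n)\exp(O(hM))$, where $h$ is the hierarchy width of the factor graph and $M$ is the maximum factor weight. We construct factor graphs on which this bound is tight, although no simple model reveals it. On these graphs, at every fixed weight, Gibbs sampling has the optimal spectral gap $\Omega(1/n)$ whenever each factor depends on boundedly many variables, is a clause, or is computed by a small constant-depth circuit. With majority votes of constant weight, the mixing time is $\exp(\Omega(hM))$ and at least $\exp(\Omega(n/\log n))$, and sampling is NP-hard. We also determine, almost exactly, how much slower unrestricted factors can be than factors that depend on $k$ variables.

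## 1 Introduction

De Sa et al. [10] showed that the shape of a factor graph can certify rapid mixing. If the graph has $n$ variables and hierarchy width $h$, and each factor has weight at most $M$, then Gibbs sampling has spectral gap at least $e^{-3hM}/n$. A distinctive feature of this guarantee is that a factor may be any function of any number of variables. We ask how far the guarantee can be improved while keeping that feature.

A natural plan is to find the shapes on which simple models are slow, and then look for a smaller width that excludes only those shapes. For pairwise models there is good precedent. On an infinite connected graph of bounded degree, if any bounded interaction has a phase transition, then the Ising model has one too, and percolation decides whether this happens [13, 20].

We show that this plan fails for factor graphs. There are shapes on which every bounded-arity model has the best possible spectral gap, up to a constant, while majority votes attain the hierarchy width bound. On these shapes, no graph parameter can improve on hierarchy width by more than a constant factor in the exponent.

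The reason is that a majority vote can recover a signal that is too faint in each of its inputs for a simple factor to detect. We use votes to build connections that only such factors can operate, and then build larger connections out of those.

Our contributions are as follows.

- We construct factor graphs on which the spectral gap is $\Omega(1/n)$ for every family of factors that fails at the *coin problem*, while majority votes make mixing nearly exponentially slow (Theorem 1).
- We show that passing from factors that depend on $k$ variables to unrestricted factors can cost $\exp(\Omega(Mn/k^{1+\xi}))$, for any $\xi>0$ and large enough $M$. It never costs more than $\exp(O(Mn/k))$ (Theorem 2 and Statement 2).
- We show that percolation on the full factor graph errs in the opposite direction. Hierarchy width can remain polynomially large after any fixed fraction of the factors is deleted at random, even though every bounded-weight model mixes rapidly (Statement 3).

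### 1.1 Related Work

Besides hierarchy width, structural bounds for Gibbs sampling use cutwidth [3], or separators and treewidth [9]. They do not distinguish between factor functions of the same weight. The closest comparison of different models on a fixed graph is Häggström's [13], which concerns pairwise interactions. We know of no earlier separation of the kind in Theorem 1.

The construction draws on several known ideas. That the majority of the leaves reveals the root of a noisy tree goes back to Kesten and Stigum; see [12]. Moitra, Mossel and Sandon [16] showed that constant-depth circuits cannot do this. Their result is about estimating a root, whereas we must bound the mixing of every model on a graph. The coin problem was studied in [7, 17]. Restoring a noisy signal by majority is due to von Neumann [21], and reductions from Max-Cut through two-phase gadgets are standard [18].

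Our perturbation lemma is a form of trickle-down along a localization scheme [2, 8]. It uses the observation of Anari et al. [1] that a spectral gap implies spectral independence.

## 2 Main Result

We first describe a two-terminal gadget and show that votes can send a signal across it. We then identify the factors that cannot, and nest the gadget to obtain our main theorem. All proofs are in the appendices.

A *factor graph* $G$ consists of $n$ variables and a list of factors, each attached to a set of variables. The *arity* of a factor is the size of that set. The *degree* of a variable is the number of factors attached to it.

A *model* on $G$ chooses a finite nonempty state set and a positive prior $p_v$ for each variable $v$, and a real function $\phi$ for each factor. Its distribution is

$$\pi(x)\propto \prod_v p_v(x_v)\,\exp\Big(\sum_\phi \phi(x)\Big).$$

The *weight* of a factor is $\max\phi-\min\phi$. A model has weight at most $M$ if all its factors do. Priors are unrestricted and do not count as factors. Conditioning on some variables gives another model on the same graph, in which those variables have one state. A factor is a *$k$-junta* if it depends on at most $k$ of its variables.

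**Definition 1 (Hierarchy Width [10]).** A graph without factors has $\mathsf{hw}(G)=0$. A disconnected graph has the largest width of its components. Otherwise, $\mathsf{hw}(G)=1+\min_\phi \mathsf{hw}(G-\phi)$.

This is the tree-depth of the line graph of $G$ [10]. Deleting a factor therefore never raises it, and lowers it by at most one.

Gibbs sampling resamples one uniformly chosen variable at each step. We write $\gamma$ for its absolute spectral gap, and $t_{\mathrm{mix}}$ for the time it needs, from the worst start, to come within total variation distance $1/4$ of $\pi$.

**Definition 2 (Poincaré Constant).** Let $\mathcal E_v(F)=\mathbf E\operatorname{Var}(F\mid x_{-v})$. The *Poincaré constant* $\rho(\pi)$ is the least $\rho\ge0$ such that $\operatorname{Var}F\le\rho\sum_v\mathcal E_v(F)$ for all $F$.

The transition matrix is an average of $n$ orthogonal projections, so $\gamma=1/(n\rho)$. Testing with a function of one variable shows that $\gamma\le 1/n$. Also, $t_{\mathrm{mix}}\le\lceil\gamma^{-1}\log(4/\min_x\pi(x))\rceil$ [15, Theorem 12.3]. Thus $\gamma=\Omega(1/n)$ gives $t_{\mathrm{mix}}=O(n^2)$ when the degrees, weights, state sets and log-priors are bounded.

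We use the bound of [10] in the following form, with the constant that the Holley–Stroock argument [14] gives.

**Lemma 1 (Width Bound).** *Adding factors of total weight $w$ multiplies $\rho$ by at most $e^w$. Every model of weight at most $M$ on $G$ has $\rho\le e^{\mathsf{hw}(G)M}$.*

### 2.1 Relay Example

**Definition 3 (Wire).** A *wire* is a factor graph with two distinguished variables $a,b$ of degree one, called *terminals*. Its other variables are *interior*. Given a model on the wire, let $Z(a,b)$ be the sum, over interior states, of the interior priors times $\exp(\sum\phi)$. The wire has *strength at most $\delta$* if

$$\log Z(a,b)=u(a)+u'(b)+\psi(a,b)\qquad\text{with } 0\le\psi\le\delta.$$

The simplest wire, $W_0$, is a single factor on $\{a,b\}$. A *path of length $L$* consists of $L$ copies of $W_0$ in series.

**Definition 4 (Relay).** Given a wire $W$ and integers $D,L\ge1$, the *relay* $R(W,D,L)$ is built as follows.

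1. Take $D$ disjoint complete binary trees of depth $D$, and replace every edge by a copy of $W$. There are $r=D2^D$ leaves.
2. Attach two paths of length $L$ to the $i$th leaf, ending at new variables $y_i$ and $y_i'$.
3. Add terminals $a,b$ and two factors, on $\{a,y_1,\dots,y_r\}$ and $\{b,y_1',\dots,y_r'\}$. We call these factors *readers*.

If $W$ has maximum degree at most three, so does the relay.

The *voting model of weight $M$* has states $\pm1$ and uniform priors. Every pair factor is $\frac M2x_ux_v$, and every reader has the form

$$\tfrac M2\,a\operatorname{maj}(y_1,\dots,y_r),$$

with ties broken by $y_1$. Apart from the tie-breaking, this is the logical semantics of [10] applied to signed votes.

Flipping all variables preserves the energy. Hence $Z(a,b)$ is proportional to $1-q$ when $a=b$, and to $q$ otherwise. We call $q=q(W)$ the *error* of the wire. Throughout, we write

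$$\eta=q(W_0)=\frac1{1+e^M},\qquad \theta=1-2\eta=\tanh(M/2).$$

**Lemma 2 (Votes Restore the Signal).** *Suppose that $q(W)\le1/100$, and let $\lambda=1-2q(W)$. Then*

$$q(R(W,D,L))\le 2\eta+\frac4D+\sqrt{\frac2D}+\frac{8D}{\theta^{2L}(2\lambda^2)^D}.$$

The error of $W$ appears only in the last term, which vanishes as $D$ grows when $L=D$ and $M$ is large. Errors therefore do not accumulate when relays are nested.

### 2.2 Coin Advantage

Each input of a reader carries only a faint trace of its leaf. The next definition measures how well a factor can detect such traces.

**Definition 5 (Coin Advantage).** For a factor $\phi$, let

$$\operatorname{adv}_\varepsilon(\phi)=\sup_{\mu,\nu}\big|\log\mathbf E_\mu e^\phi-\log\mathbf E_\nu e^\phi\big|,$$

where $\mu,\nu$ range over product distributions on its variables with $e^{-\varepsilon}\mu_v\le\nu_v\le e^\varepsilon\mu_v$ for every $v$. A family $\mathcal F$ of factors is *coin-blind* if, for all $c,M>0$,

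$$\sup\{\operatorname{adv}_{r^{-c}}(\phi):\phi\in\mathcal F\text{ has arity }r\text{ and weight at most }M\}\to0\quad\text{as }r\to\infty.$$

**Statement 1.** *Let $\phi$ have weight at most $M$, and let $\varepsilon\le1/2$.*

1. *If $\phi$ is a $k$-junta, then $\operatorname{adv}_\varepsilon(\phi)\le e^M\sqrt k\,\varepsilon$.*
2. *If $\phi$ is a function of $k$ conjunctions, each of the form $\bigwedge_v[x_v\in A_v]$, then $\operatorname{adv}_\varepsilon(\phi)\le e^M4^k\varepsilon$.*
3. *If changing $x_v$ changes $\phi$ by at most $c_v$, then $\operatorname{adv}_\varepsilon(\phi)\le e^M\varepsilon\sum_vc_v$.*
4. *Suppose the variables are binary, and $\phi$ is a multiple of the output of an AND/OR/NOT circuit of depth $d$ and size $S\ge2$. Then $\operatorname{adv}_\varepsilon(\phi)=O_d(e^M\varepsilon\log^{d-1}S)$.*

Thus the following families are coin-blind, as is their union:

- $k(r)$-juntas, for any fixed function $k(r)=r^{o(1)}$;
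- weighted clauses of any length;
- the factors $wQ\max_iT_i$ from the voting example of [10];
- circuits of a fixed depth and a fixed polynomial size in their arity.

**Lemma 3 (Other Factors Lose the Signal).** *Let $\varepsilon_L=2M\theta^{L-1}$. In any model of weight at most $M$, a path of length $L$ has strength at most $\varepsilon_L$. A relay $R(W,D,L)$ has strength at most $\operatorname{adv}_{\varepsilon_L}(\phi)$, where $\phi$ is either of its two readers.*

### 2.3 Nested Relays

One layer of relays cannot give a gap of order $1/n$, because deep trees of pair factors already have large $\rho$ at low temperature [3]. We therefore build the trees themselves out of relays. Set

$$D_i=2^{16+i},\qquad W_i=R(W_{i-1},D_i,D_i)\qquad(i\ge1).$$

For a cubic graph $K$, with parallel edges allowed, let $G(W,K)$ be the factor graph obtained by replacing each edge with a copy of $W$. Let $j(N)$ be the largest $j\ge1$ with $2\cdot16^{D_j}\le\log N$, or $0$ if there is none. Our class of factor graphs is

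$$\mathcal G=\{G(W_{j(N)},K): K\text{ is a cubic graph on }N\text{ vertices}\}.$$

Every variable in these graphs has degree at most three.

**Theorem 1 (Separation).**

*(a) For every $M>0$ and every coin-blind family $\mathcal F$, there is $c>0$ with the following property. Every model of weight at most $M$ on a graph in $\mathcal G$, whose factors of arity greater than two lie in $\mathcal F$, has*

$$\gamma\ge c/n.$$

*(b) There is an infinite sequence of graphs $G\in\mathcal G$ such that, for every $M\ge20$ and all sufficiently large members of the sequence, the voting model of weight $M$ has*

$$t_{\mathrm{mix}}\ge\exp\Big(\frac M{100}\max\Big\{\mathsf{hw}(G),\frac n{\log n}\Big\}\Big).$$

*(c) Allow readers in the voting model to be negated. For a sufficiently large constant $M$, no polynomial-time algorithm samples these models on $\mathcal G$ to within total variation distance $1/4$, unless $\mathrm{NP}=\mathrm{RP}$.*

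Part (a) allows arbitrary state sets, priors and pair factors. For these models, $\mathcal G$ behaves like a class of bounded hierarchy width. Yet by part (b), any parameter $w$ that guarantees $t_{\mathrm{mix}}\le n^{f(M)}e^{f(M)w(G)}$ for all binary models with uniform priors must satisfy $w(G)=\Omega(\mathsf{hw}(G))$ along the sequence.

Parts (b) and (c) hold because, by Lemma 2, each $W_j$ acts as a strong Ising edge. For part (a), Lemma 3 gives a level $i$, independent of $n$, at which every copy of $W_i$ is weak. The readers above that level are still large, and the next lemma shows that they do no harm.

**Lemma 4 (Insulation).** *Let $G$ have maximum degree at most three. Suppose that it consists of*

- *a factor graph of hierarchy width at most three on a set $U$ of variables, and*
- *wires, called cells, with terminals in $U$ and with interiors disjoint from $U$ and from each other.*

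*Consider a model of weight at most $M$ in which every cell has hierarchy width at most $h$ and strength at most $\delta_M=e^{-3M}/12$. Then $\rho\le5e^{(h+6)M}$.*

## 3 Bounded Arity and Percolation

We now ask how large such a separation can be. Lemma 1 gives a simple limit.

**Statement 2.** *Let $G$ have maximum degree at most three. Suppose that every model of weight at most $M$ whose factors are $k$-juntas has $\rho\le\rho_k$. Then every model of weight at most $M$ has $\rho\le\rho_k\,e^{3Mn/k}$.*

In particular, on any class of maximum degree three that satisfies Theorem 1(a), every bounded-weight model has $\rho=e^{o(n)}$. So $n/\log n$ in Theorem 1(b) cannot be replaced by $\Omega(n)$. Our next result shows that Statement 2 is nearly tight for every large $k$.

**Theorem 2 (Cost of Arity).** *For every $\xi>0$ and every sufficiently large $M$, there is $C$ such that the following holds for all large $k$ and all even $N$ above an absolute constant. There is a factor graph of maximum degree three, with $N\le n\le Nk^{1+\xi}$ variables, on which*

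- *every model of weight at most $M$ whose factors are $k$-juntas has $\gamma\ge k^{-C}/n$, and*
- *the voting model of weight $M$ has $t_{\mathrm{mix}}\ge\frac1{16}e^{MN/22}$.*

For example, take $N$ close to $k^\xi$. Factors that use $n^{1-2\xi}$ variables then have polynomial relaxation time, while the full votes take time $\exp(n^{\Omega(\xi)})$ to mix.

These results show that restricting large factors to a few variables underestimates them. One might instead let a factor connect all its variables, and account for its bounded weight by deleting it at random, as in disagreement percolation [20]. This overestimates large factors.

**Statement 3.** *There are factor graphs $G$ of maximum degree two, with $\mathsf{hw}(G)=n^{1/2-o(1)}$, that have both of the following properties.*

- *For every $M$, all models of weight at most $M$ have $\gamma\ge c(M)/n$, where $c(M)>0$.*
- *For every fixed $p>0$, keeping each factor independently with probability $p$ leaves hierarchy width at least $p\,\mathsf{hw}(G)/9$, with probability tending to one.*

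## 4 Conclusion

Any replacement for hierarchy width that covers arbitrary factors must be large on some graphs where every bounded-arity model mixes rapidly. On our graphs, slow mixing requires factors that can solve the coin problem, and majority is enough to cause it.

We have not characterized the factor graphs on which all bounded-weight models mix rapidly, and we have not optimized the very large constants. It would be interesting to know whether weighted majority votes detect every shape that admits a slow model.

## A Proof of Voting Model Bounds

**Proof of Lemma 2.** Sum out the interiors of the copies of $W$. Each remaining interaction is a constant times a transition probability, so the relay's distribution can be generated as follows.

- The $D$ roots are independent uniform signs $\sigma_t$.
- Signs pass down the trees, flipping on each edge with probability $q(W)$.
- They pass along the paths, flipping on each edge with probability $\eta$.
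- The terminals are $\operatorname{maj}(y)$ and $\operatorname{maj}(y')$, each flipped with probability $\eta$.

We must bound $\mathbf P(a\ne b)$.

Write the sum of the leaves of tree $t$ as $\sigma_tm_t$. The $m_t$ are independent of each other and of the roots, and have mean $\bar m=(2\lambda)^D$. Put $\kappa=2\lambda^2\in[1.92,2]$. Each leaf has $2^{s-1}$ leaves at distance $2s$, so

$$\frac{\mathbf Em_t^2}{\bar m^2}=\kappa^{-D}\Big(1+\frac12\sum_{s=1}^D\kappa^s\Big)=\kappa^{-D}+(1-\kappa^{-D})\frac{\kappa}{2(\kappa-1)}\le1+\frac1{16}.$$

Chebyshev's inequality gives $\mathbf P(m_t\ge\bar m/2)\ge3/4$. A second application shows that at least $D/2$ trees have $m_t\ge\bar m/2$, except with probability at most $4/D$.

The Erdős–Littlewood–Offord inequality [11] concerns a sum with independent uniform signs and at least $k$ coefficients of magnitude at least $z$. It states that the sum lies in any open interval of length $2z$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Hence $S=\sum_t\sigma_tm_t$ satisfies

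$$\mathbf P(|S|<\bar m/2)\le 4/D+\sqrt{2/D}.$$

Now condition on leaves with $|S|\ge\bar m/2$. The sum $\sum_iy_i$ has mean $\theta^LS$ and variance at most $r$. Therefore

$$\mathbf P(\operatorname{maj}(y)\ne\operatorname{sgn}S\mid\text{leaves})\le\frac{4r}{\theta^{2L}\bar m^2}=\frac{4D}{\theta^{2L}\kappa^D}.$$

The same holds for $y'$. Adding the probabilities of the two terminal flips proves the lemma. ∎

We apply this to $W_i$ with $M\ge20$. If $q(W_{i-1})\le1/100$, then $2\lambda^2\theta^2\ge1.8$. Since $D_i\ge2^{17}$, the last term in Lemma 2 is at most $1/D_i$. By induction,

$$q(W_i)\le2\eta+2/\sqrt{D_i}\le1/100\qquad(i\ge1).\tag{1}$$

In particular, $q(W_i)\le3e^{-M}$ once $i$ is large in terms of $M$.

Call a cubic graph on $N$ vertices *expanding* if every bisection cuts at least $N/11$ edges. Such graphs exist for all large even $N$ [6].

**Lemma 5 (Bottleneck).** *Let $M\ge20$, let $q(W)\le3e^{-M}$, and let $K$ be expanding. The voting model on $G(W,K)$ has $t_{\mathrm{mix}}\ge\frac1{16}e^{MN/22}$.*

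**Proof.** The marginal probability of signs $\sigma$ on the vertices of $K$ is proportional to $(q/(1-q))^{\operatorname{cut}(\sigma)}$. The normalizing sum is at least one, and $q/(1-q)\le4e^{-M}$. Thus

$$p_0:=\mathbf P\Big(\sum_v\sigma_v=0\Big)\le2^N(4e^{-M})^{N/11}\le e^{-MN/22}.$$

By symmetry, $A=\{\sum_v\sigma_v>0\}$ has probability $(1-p_0)/2\in[1/4,1/2]$. Since $N$ is even, a step that leaves $A$ enters $\{\sum_v\sigma_v=0\}$. The stationary flow out of $A$ is therefore at most $p_0$. The bottleneck bound [15, Theorem 7.3] gives $t_{\mathrm{mix}}\ge\pi(A)/(4p_0)\ge1/(16p_0)$. ∎

## B Proof of Theorem 1

### B.1 Statement of Lemmas

Besides the lemmas above, we need two more. Let $s(W)$ be one plus the number of interior variables of $W$.

**Lemma 6 (Size and Width).** *The relay $R=R(W,D,L)$ satisfies*

$$s(R)\le D2^{D+1}(L+1)\,s(W),\qquad \mathsf{hw}(R)\le\mathsf{hw}(W)+4D+2L+2.$$

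*In particular, $s(W_i)\le16^{D_i}$ and $\mathsf{hw}(W_i)\le14D_i$ for $i\ge1$.*

**Lemma 7 (Weak Pair Factors).** *Let $\mu$ be a positive distribution on a finite product space. Suppose that $\mu$, and every distribution obtained from it by fixing variables, has $\rho\le\rho_0$. Add pair factors of weight at most $\delta\le1/(12\rho_0)$, with at most three on each variable. The resulting distribution has $\rho\le2\rho_0$.*

### B.2 Main Proof

**Part (a).** The two outer readers of $W_i$ have arity $r_i+1$, where $r_i=D_i2^{D_i}$. Since $r_i+1\le4^{D_i}$, there is $c'=c'(M)>0$ such that $\varepsilon_{D_i}\le(r_i+1)^{-c'}$ for all large $i$.

By coin-blindness and Lemma 3, we can fix $i=i(M,\mathcal F)$ such that, in every model under consideration, the following all have strength at most $\delta_M$:

- every copy of $W_i$;
- every path of length $D_i$.

Only finitely many graphs in $\mathcal G$ have $j(N)<i$. Lemma 1 bounds $\rho$ on them by a constant that depends only on $M$ and $i$.

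Now suppose $j=j(N)\ge i$. Unfold the definition of $W_j$ down to level $i$. The graph consists of copies of $W_i$, together with the paths and readers introduced at levels $t$ with $i<t\le j$. Each such path has length $D_t$, a multiple of $D_i$, so we can cut it into paths of length $D_i$.

Take these shorter paths and the copies of $W_i$ as cells. Let $U$ be the set of variables that are not interior to any cell. Each cell has strength at most $\delta_M$ and hierarchy width at most $14D_i$.

The factors outside the cells are the readers of levels above $i$, and all their variables lie in $U$. Each reader contains one terminal of its relay, and its other variables belong to no other reader. A connected component of these readers therefore consists of at most three readers sharing a terminal. So they have hierarchy width at most three.

Lemma 4 now gives $\rho\le5e^{(14D_i+6)M}$, which does not depend on $n$.

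**Part (b).** Let $K$ be expanding, let $N$ be large, and put $j=j(N)$. By Lemma 6,

$$n\le2N\,s(W_j)\le N\log N,$$

so $N\ge n/\log n$. Deleting the at most $3N$ factors attached to vertices of $K$ shows that

$$\mathsf{hw}(G)\le3N+14D_j\le4N.$$

By (1) and Lemma 5, $t_{\mathrm{mix}}\ge\frac1{16}e^{MN/22}\ge e^{MN/25}$ for large $N$. This implies the stated bound.

**Part (c).** There is $\alpha>0$ for which the following problem is NP-hard [4]. Given a cubic graph $K$ on $N$ vertices and a number $t$, distinguish $\operatorname{maxcut}(K)\ge t$ from $\operatorname{maxcut}(K)\le t-\alpha N$.

Fix an integer $M\ge20$ with $2(4e^{-M})^\alpha\le1/2$. Given a large instance $K$, construct the voting model on $G(W_{j(N)},K)$, which takes polynomial time. In each top-level wire, negate one of the two outer readers.

The marginal on the vertices of $K$ is now proportional to $((1-q)/q)^{\operatorname{cut}(\sigma)}$, where $q\le3e^{-M}$ by (1). Hence

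$$\mathbf P\big(\operatorname{cut}(\sigma)\le\operatorname{maxcut}(K)-\alpha N\big)\le2^N(4e^{-M})^{\alpha N}\le2^{-N}.$$

If $\operatorname{maxcut}(K)\ge t$, an approximate sampler therefore finds a cut larger than $t-\alpha N$ with probability at least $1/2$. In the other case there is no such cut. This puts an NP-hard problem in RP. ∎

### B.3 Proofs of Lemmas

For a nonzero finite measure $m$, not necessarily normalized, define

$$\mathcal V(m)=\min_c\sum_xm(x)(F(x)-c)^2,\qquad \mathcal D(m)=\sum_v\min_g\sum_xm(x)(F(x)-g(x_{-v}))^2.\tag{2}$$

These equal the total mass of $m$ times $\operatorname{Var}F$ and $\sum_v\mathcal E_v(F)$, respectively, both computed under the normalization of $m$.

**Proof of Lemma 1.** After shifting the new factors to have minimum zero, they replace $m$ by a measure $m'$ with $m\le m'\le e^wm$. By (2),

$$\mathcal V(m')\le e^w\mathcal V(m)\le e^w\rho\,\mathcal D(m)\le e^w\rho\,\mathcal D(m').$$

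This proves the first claim. By tensorization of variance, the Poincaré constant of a product is at most the largest constant of its components. A single variable has $\rho\le1$. The second claim follows by induction along Definition 1. ∎

**Proof of Lemma 3.** For a positive matrix $A$, put

$$\Delta(A)=\max_{x,x',y,y'}\log\frac{A(x,y)A(x',y')}{A(x,y')A(x',y)}.$$

Positive scalings of rows and columns do not change $\Delta$. Birkhoff's contraction theorem [5] gives $\Delta(AB)\le\tanh(\Delta(A)/4)\,\Delta(B)$. A pair factor of weight at most $M$ has $\Delta(e^\phi)\le2M$. The matrix $Z$ of a path therefore has $\Delta(Z)\le\varepsilon_L$.

Fix a state $x_0$. For each $x$, the function $y\mapsto\log Z(x,y)-\log Z(x_0,y)$ ranges over an interval of length at most $\varepsilon_L$. Subtracting its minimum proves the strength bound for paths.

For any prior on $y$, it also follows that the conditional laws of $y$ given two values of $x$ are within a factor $e^{\varepsilon_L}$ of each other. Indeed, their ratio varies by at most that factor, and its range contains values both at most and at least one.

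For a relay, let $\phi$ be the reader at $a$, and let $\phi'$ be the reader at $b$. Delete both, and consider the resulting distribution on the interior. Given the leaves $\ell$, the $2r$ paths are independent. Hence

$$Z(a,b)\propto\mathbf E_\ell[A(a,\ell)B(b,\ell)],$$

where $A(a,\ell)=\mathbf E[e^{\phi(a,y)}\mid\ell]$ and $B(b,\ell)=\mathbf E[e^{\phi'(b,y')}\mid\ell]$.

For two values of $\ell$, the laws of $y$, together with a point mass at $a$, are admissible in Definition 5 with $\varepsilon=\varepsilon_L$. So $A_*(a)=\min_\ell A(a,\ell)$ satisfies

$$1\le\frac{\mathbf E_\ell[A(a,\ell)B(b,\ell)]}{A_*(a)\,\mathbf E_\ell B(b,\ell)}\le\exp(\operatorname{adv}_{\varepsilon_L}(\phi)).$$

Taking logarithms proves the claim. ∎

**Proof of Lemma 6.** A relay has fewer than $D2^{D+1}$ tree nodes, fewer than $D2^{D+1}$ copies of $W$, and $D2^{D+1}L$ new path variables. This gives the size bound.

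Deleting the two readers leaves trees with attached paths. Let $h_t$ bound the width of such a tree of depth $t$. We may take $h_0=2L$. At a root, delete the at most four factors at the ends of its two wires. What remains consists of parts of copies of $W$ and two trees of depth $t-1$. So we may take $h_t=4+\max\{\mathsf{hw}(W),h_{t-1}\}$, which gives the width bound.

At level $i$, the size is multiplied by at most $4^{D_i}$, and the width increases by at most $7D_i$. The last claims follow from $\sum_{t\le i}D_t=2D_i-D_1$. ∎

**Proof of Lemma 7.** Write the added factors as $\psi_e$, with $0\le\psi_e\le\delta$.

We first show that any distribution with Poincaré constant $\rho$ satisfies

$$\sum_e\operatorname{Var}\mathbf E[F\mid x_e]\le6\rho\operatorname{Var}F.\tag{3}$$

Let $f_e=\mathbf E[F\mid x_e]$, and let $S$ be the left side of (3). Each variable lies in at most three pairs, and $\mathcal E_v(f_e)\le\operatorname{Var}f_e$. Therefore

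$$\operatorname{Var}\sum_ef_e\le\rho\sum_v\mathcal E_v\Big(\sum_{e\ni v}f_e\Big)\le3\rho\sum_e\sum_{v\in e}\mathcal E_v(f_e)\le6\rho S.$$

Since $S=\operatorname{Cov}(F,\sum_ef_e)$, the Cauchy–Schwarz inequality proves (3).

Next, interpolate with $m_t=\mu\exp(t\sum_e\psi_e)$ for $0\le t\le1$. A *pinning* $\tau$ is a nonempty set of configurations obtained by fixing some variables, possibly none. Let $\rho(t)$ be the largest Poincaré constant of $m_t$ conditioned on a pinning. This is a maximum of finitely many continuous functions of $t$.

Fix $F$, and put $V_\tau(t)=\mathcal V(m_t\mathbf 1_\tau)$ and $E_\tau(t)=\mathcal D(m_t\mathbf 1_\tau)$. For a vector $X$ indexed by pinnings, define

$$(QX)_\tau=\sum_e\sum_z\psi_e(z)\,X_{\tau\cap\{x_e=z\}},$$

omitting empty intersections. The matrix $Q$ has nonnegative entries and does not depend on $t$.

The minimizers in (2) are conditional means, which are smooth in $t$. Because they are minimizers, their variation contributes nothing to the derivatives of $V_\tau$ and $E_\tau$. Thus, with $c_\tau=\mathbf E[F\mid\tau]$,

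$$V_\tau'=\sum_e\sum_z\psi_e(z)\sum_{x\in\tau,\ x_e=z}m_t(x)(F(x)-c_\tau)^2.$$

For $\tau'=\tau\cap\{x_e=z\}$, the inner sum equals $V_{\tau'}+m_t(\tau')(c_{\tau'}-c_\tau)^2$. Using $\psi_e\le\delta$ on the second term, and applying (3) within $\tau$, gives the coordinatewise inequality

$$V'\le QV+6\delta\rho(t)V.$$

Differentiate $E_\tau$ in the same way. The minimizers for $\tau$ are admissible in the minimization for each $\tau'$, so

$$E'\ge QE.$$

Let $y(t)=\rho_0\exp\big(6\delta\int_0^t\rho(s)\,ds\big)$ and $X=E-V/y$. Then $X(0)\ge0$ and $X'\ge QX$. Since $e^{tQ}$ has nonnegative entries,

$$X(t)=e^{tQ}X(0)+\int_0^te^{(t-s)Q}\big(X'(s)-QX(s)\big)\,ds\ge0.$$

The function $y$ does not depend on $F$, so $\rho(t)\le y(t)$. It follows that $y'\le6\delta y^2$, and therefore

$$\frac1{y(1)}\ge\frac1{\rho_0}-6\delta\ge\frac1{2\rho_0}.\qquad∎$$

**Proof of Lemma 4.** Summing out the interior of a cell changes the priors of its terminals and leaves a pair factor of weight at most $\delta_M$. Without these pair factors, the resulting model on $U$ and all its conditionals have $\rho\le e^{3M}$, by Lemma 1. By Lemma 7, the marginal of $\pi$ on $U$ has $\rho\le2e^{3M}$.

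Let $\bar F=\mathbf E[F\mid x_U]$. Given $x_U$, the interiors are independent, and each has $\rho\le e^{hM}$. The law of total variance gives

$$\operatorname{Var}F\le e^{hM}\sum_{w\notin U}\mathcal E_w(F)+2e^{3M}\sum_{v\in U}\mathbf E\operatorname{Var}(\bar F\mid x_{U\setminus\{v\}}).\tag{4}$$

For $v\in U$, let $B_v$ consist of $v$ and the interiors of the cells with terminal $v$. Let $O_v$ consist of all the other interiors. Given $x_{U\setminus\{v\}}$, the vectors $x_{B_v}$ and $x_{O_v}$ are independent.

So $\bar F$ is obtained by first averaging $F$ over $x_{O_v}$, and then taking the conditional expectation given $x_v$. Jensen's inequality, applied to both steps, gives

$$\mathbf E\operatorname{Var}(\bar F\mid x_{U\setminus\{v\}})\le\mathbf E\operatorname{Var}(F\mid x_{-B_v}).$$

Now fix $x_{-B_v}$. Deleting the at most three factors attached to $v$ makes $v$ and the interiors in $B_v$ independent. Lemma 1 therefore bounds the right side by $e^{(h+3)M}\sum_{w\in B_v}\mathcal E_w(F)$.

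Each variable belongs to at most two sets $B_v$. Substituting into (4) yields

$$\rho\le e^{hM}+4e^{(h+6)M}\le5e^{(h+6)M}.\qquad∎$$

## C Proofs of Other Results

**Proof of Statement 1.** Shift $\phi$ so that $0\le\phi\le M$, and let $\mu,\nu$ be as in Definition 5. Both expectations of $e^\phi$ are at least one. The difference of their logarithms is therefore at most $|\mathbf E_\mu e^\phi-\mathbf E_\nu e^\phi|$. This in turn is at most $e^M$ times the total variation distance between the two laws of $\phi$.

*(1)* The log-likelihood ratio of each coordinate lies in $[-\varepsilon,\varepsilon]$. Hoeffding's lemma gives $\mathrm{KL}(\nu_v\|\mu_v)\le\varepsilon^2/2$. By Pinsker's inequality, the total variation distance on any $k$ coordinates is at most $\varepsilon\sqrt k/2$.

*(2)* Let $A=\prod_vA_v$ and $c=e^{-2\varepsilon}$. Put $p=\mu_v(A_v)$ and $p'=\nu_v(A_v)$. If $p=0$, then $p'=0$. Otherwise, Bernoulli's inequality gives

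$$\frac1{p'}\ge1+c\,\frac{1-p}{p}\ge p^{-c}.$$

Hence $\nu(A)\le\mu(A)^c\le\mu(A)+1-c$. By symmetry, $|\mu(A)-\nu(A)|\le2\varepsilon$.

Intersections of product sets are product sets. By inclusion–exclusion, each of the $2^k$ truth patterns of the conjunctions changes in probability by at most $2^{k+1}\varepsilon$. The total variation distance is therefore at most $4^k\varepsilon$.

*(3)* Couple $\mu$ and $\nu$ so that each coordinate differs with probability at most $1-e^{-\varepsilon}\le\varepsilon$. Then use the fact that the exponential function is $e^M$-Lipschitz on $[0,M]$.

*(4)* For each variable, let $p\le1/2$ be the $\mu$-probability of its less likely value, and let $p'$ be the $\nu$-probability of that value. Independently for each variable, fix it to the other value with probability $1-2p$.

We recover $\mu$ by tossing fair coins for the free variables. We recover $\nu$ by tossing coins with probabilities $p'/(2p)$. Viewed as signs, these have means of magnitude at most $e^\varepsilon-1\le2\varepsilon$.

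Every restricted circuit $f$ has depth at most $d$ and size at most $S$. Tal's theorem [19] states that $\sum_{|A|=t}|\hat f(A)|\le b^t$ for all $t\ge1$, where $b=O_d(\log^{d-1}S)$. The two expectations of $f$ therefore differ by at most $\sum_{t\ge1}(2\varepsilon b)^t$. This is $O(\varepsilon b)$ if $\varepsilon b\le1/4$, and otherwise the claim is trivial. ∎

**Proof of Statement 2.** At most $3n/k$ factors have arity greater than $k$. Replacing them by zero gives a model whose factors are $k$-juntas. Restore them using Lemma 1. ∎

**Proof of Theorem 2.** Take $M\ge20$ large enough that $(1+\xi/2)\log_2(2\theta^2)>1$. Let $L$ be the least positive integer with $e^M\sqrt k\,\varepsilon_L\le\delta_M$. Then $L=O_M(\log k)$ and $\theta^{-2L}=O_M(k)$. Put

$$D=\lceil(1+\xi/2)\log_2k\rceil,\qquad W=R(W_0,D,L),$$

and consider $G(W,K)$, where $K$ is expanding on $N$ vertices. Lemma 6 gives $n\le Nk^{1+\xi}$ for large $k$, and $\mathsf{hw}(W)=O_{M,\xi}(\log k)$.

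If all factors are $k$-juntas, Statement 1 and Lemma 3 show that every copy of $W$ has strength at most $\delta_M$. Apply Lemma 4, with the vertices of $K$ as $U$ and the copies of $W$ as cells. This gives $\rho\le k^C$.

For the voting model, apply Lemma 2 with $\lambda=\theta$. By the choice of $M$, $(2\theta^2)^D\ge k^{1+c}$ for some $c>0$. Hence $q(W)\le2\eta+o(1)\le3e^{-M}$ for large $k$. Lemma 5 completes the proof. ∎

**Proof of Statement 3.** Let $L=\lceil\log\log N\rceil$. For each pair $\{u,v\}\subseteq\{1,\dots,N\}$, take a separate path of length $L$, and assign one end to $u$ and the other to $v$. For each $u$, add a *hub* factor on the ends assigned to $u$. The maximum degree is two, $n=\binom N2(L+1)$, and $\mathsf{hw}(G)\le N+L$.

Given $M$, choose $L_0$ with $\varepsilon_{L_0}\le\delta_M$. When $L\ge L_0$, cut each path into cells of lengths between $L_0$ and $2L_0$. The hubs share no variables, so Lemmas 3 and 4 give $\rho\le5e^{(2L_0+6)M}$. Lemma 1 covers the finitely many graphs with $L<L_0$.

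Now keep each factor with probability $p$. With probability tending to one, both of the following hold.

- The number $m$ of surviving hubs is at least $pN/2$.
- Any two disjoint subsets of $\{1,\dots,N\}$, each of size at least $pN/8$, are joined by more than $N$ fully surviving paths.

For the second claim, each count is binomial with mean at least $p^{L+2}N^2/64=N^{2-o(1)}$. A Chernoff bound and a union bound over $3^N$ pairs of sets suffice.

Suppose that the surviving graph has hierarchy width at most $m/4$. Follow Definition 1, always continuing in the component that holds more than $m/2$ hubs, for as long as there is one. After at most $m/4$ deletions, no such component remains.

At least $3m/4$ hubs are left, so the components can be split into two groups that each hold at least $m/4$ hubs. More than $N$ disjoint surviving paths joined these groups. One of them avoids all the deletions, which is a contradiction.

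The surviving graph therefore has width greater than $pN/8\ge p\,\mathsf{hw}(G)/9$ for large $N$. Taking $p=1$ also shows that $\mathsf{hw}(G)=\Theta(N)=n^{1/2-o(1)}$. ∎
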